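\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DI}{\mathcal{DI}}
\newcommand{\LCS}{\mathsf{LCS}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\bfd}{{\boldsymbol \delta}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

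\begin{document}

\title{The Classification of Perfect Codes under the Fixed-Length Levenshtein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fixed Length Levenshtein (FLL) distance between two words of equal length is the least $t$ such that $t$ deletions and $t$ insertions turn one into the other. We find all perfect codes in this metric, for every alphabet, length, and radius $t\ge1$. A perfect code with more than one codeword is binary, has exactly two codewords, and has length at most $2t+5$. For each $t\ge4$ there are exactly sixteen such codes. The classification extends to $a$ deletions and $b\ge1$ insertions whenever $a\le b$. For each pair $a>b\ge1$ we prove that only finitely many perfect codes have more than one codeword. We also show that a code of minimum distance $d$ has covering radius at least $d-1$ when its length is large in terms of $d$, which is best possible, and at least $(1-\epsilon)(d-1)$ when its length exceeds $d$ by a factor that depends only on $\epsilon$.
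\end{abstract}

\section{Introduction}

Deletions and insertions are among the main errors in DNA storage, and codes that correct them have been studied since the work of Levenshtein~\cite{L66}. For words of one length, the corresponding metric is the {\bf \emph{Fixed Length Levenshtein} (FLL) \emph{distance}}. Its value $d_\ell(\bfx,\bfy)$ is the least $t$ for which $t$ deletions and $t$ insertions transform $\bfx\in\Z_q^n$ into $\bfy\in\Z_q^n$.

The balls and the anticodes of this metric have received considerable attention. Sala and Dolecek~\cite{SaDo13} gave a formula for the size of a ball of radius one. Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} found the minimum, the maximum, and the average of this size, as well as the extreme sizes of maximal binary anticodes of diameter one. Wang and Wang~\cite{WW22} proved that the size of a ball of radius one is concentrated. Recently, Yu, Ge, and Schwartz~\cite{YGS26} determined the maximum size of an anticode of any fixed diameter for long words.

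Balls and anticodes are counted mainly in order to bound the size of codes, and the first question about such a bound is when the underlying packing is exact. A code is {\bf \emph{$t$-perfect}} if the balls of radius $t$ around its codewords partition the space. In the Hamming metric the parameters of perfect codes are known when the alphabet size is a prime power~\cite{T73}. The proof uses divisibility and the algebraic regularity of the space. Neither is available in the FLL metric, where the binary balls of radius one already have sizes ranging from $n+1$ to $n^2-\sqrt2\,n^{3/2}+O(n)$~\cite{BEY23}.

In this paper we classify the perfect codes of the FLL metric for all $q$, $n$, and $t\ge1$. Apart from codes with a single codeword, they are the repetition code $\{0^{2t+1},1^{2t+1}\}$ and at most fifteen other binary codes, which are obtained from it by small changes at its two ends. One of them is the $2$-perfect code $\{1010000,\,0011111\}$. The proof works with words that have few runs, beginning with the constant words, which were shown in~\cite{BEY23} to be the centers of the smallest balls. Such a word admits many different insertions but few different deletions, and so only a few codewords can be close to it.

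The same observation gives much more than nonexistence when the length is large. The covering radius of a perfect code is about half of its minimum distance $d$, whereas the greedy algorithm only guarantees covering radius $d-1$. We prove that in the FLL metric no code improves on the greedy guarantee if $n\ge5d^{2d+1}$, and that no code improves on it by a constant factor if $d=o(n)$.

The remaining sections are arranged as follows. Section~\ref{sec:def} contains the definitions, the earlier results on perfect codes for deletions and insertions, and two basic lemmas. The sixteen families of perfect codes are constructed in Section~\ref{sec:construction}. Section~\ref{sec:classification} shows that there are no others. The argument applies to $a$ deletions and $b\ge1$ insertions for all $a\le b$, and the outcome is stated in Theorem~\ref{thm:main} and, for the FLL metric, in Corollary~\ref{cor:FLL}. For $a>b\ge1$ we do not obtain a classification, but Theorem~\ref{thm:finite} in Section~\ref{sec:finite} bounds both the length and the alphabet size. The covering radius is treated in Section~\ref{sec:covering}, in Theorem~\ref{thm:covering} and Corollary~\ref{cor:covering}.

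\section{Definitions and Previous Results}
\label{sec:def}

Let $q\ge2$, let $\Z_q=\{0,1,\ldots,q-1\}$, and let $\N=\{0,1,2,\ldots\}$. The empty word is denoted by $\varnothing$, the length of a word $\bfx$ by $|\bfx|$, and its reversal by $\rev{\bfx}$. A \emph{run} is a maximal block of equal consecutive symbols. We write $\bfx\preceq\bfy$, and say that $\bfy$ \emph{contains} $\bfx$, if $\bfx$ is a subsequence of $\bfy$. The length of a longest common subsequence of $\bfx$ and $\bfy$ is $\LCS(\bfx,\bfy)$, so that
$$d_\ell(\bfx,\bfy)=n-\LCS(\bfx,\bfy)\qquad\text{for }\bfx,\bfy\in\Z_q^n .$$
Once a common subsequence has been embedded in both words, corresponding symbols are said to be \emph{matched}.

For $0\le a\le n$ and $b\ge0$, the words obtained from $\bfx\in\Z_q^n$ by $a$ deletions and $b$ insertions form the set
$$\DI_{a,b}(\bfx)=\{\bfy\in\Z_q^{n-a+b}\ :\ \LCS(\bfx,\bfy)\ge n-a\}.$$
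In particular, $\DI_{t,t}(\bfx)$ is the FLL ball $\cL_t(\bfx)$ of radius $t$.

\begin{definition}
A code $\cC\subseteq\Z_q^n$ is \emph{$(a,b)$-perfect} if every word of $\Z_q^{n-a+b}$ lies in $\DI_{a,b}(\bfc)$ for exactly one $\bfc\in\cC$. It is \emph{$t$-perfect} if it is $(t,t)$-perfect, and \emph{nontrivial} if $|\cC|\ge2$.
\end{definition}

The definition can also be read in terms of anticodes. For $\bfy\in\Z_q^{n-a+b}$ the set $\DI_{b,a}(\bfy)\subseteq\Z_q^n$ has diameter at most $a+b$. For a fixed alphabet and diameter and large $n$, the maximum size of an anticode is attained by a set of this form~\cite{YGS26}. A code is $(a,b)$-perfect precisely when it meets every set $\DI_{b,a}(\bfy)$ exactly once. These codes are therefore counterparts of the diameter perfect codes of Ahlswede, Aydinian, and Khachatrian~\cite{AAK01}.

Earlier work deals mostly with $b=0$. Levenshtein~\cite{L92} introduced perfect deletion-correcting codes and proved that the binary Varshamov--Tenengolts codes are $(1,0)$-perfect for every length. Short perfect deletion-correcting codes over larger alphabets have been obtained from combinatorial designs~\cite{B95,CGL10,L92}. Levenshtein also showed that a nontrivial $(0,1)$-perfect code is binary and has length two~\cite{L92} (see~\cite{LRSY21}). Coverings by the sets $\DI_{a,b}(\bfc)$ with both $a$ and $b$ positive were proposed for study by Lenz, Rashtchian, Siegel, and Yaakobi~\cite{LRSY21}.

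The closest result for $a,b\ge1$ is asymptotic. Cullina and Kiyavash~\cite{CK14} compared the packing bounds given by the different pairs $(a,b)$ with the same sum. For fixed $(q,t)\ne(2,1)$, their best bound is smaller by a constant factor than the sphere-packing bound for FLL balls of radius $t$. This is an obstruction to $t$-perfect codes when $n$ is large in terms of $q$ and $t$. It does not apply to other lengths, nor to $q=2$ and $t=1$. Our proofs do not depend on any of these results. Their basic idea, which is to play the number of insertions against the number of deletions, was suggested by Roos' bound for perfect codes in the Johnson scheme~\cite{R83}.

From now until the end of Section~\ref{sec:finite} we assume that $b\ge1$, and we write
\begin{equation}
\label{eq:par}
s=n-a-b-1,\qquad k=n-a=s+1+b,\qquad m=n-a+b=s+1+2b .
\end{equation}
A word $\bfc$ \emph{covers} a word $\bfy\in\Z_q^m$ if they have a common subsequence of length $k$. Such a subsequence is called a \emph{witness}. The first lemma is a form of the equivalence between deletions and insertions~\cite{L66}.

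\begin{lemma}
\label{lem:packing}
Two words $\bfc,\bfc'\in\Z_q^n$ cover a common word of $\Z_q^m$ if and only if $\LCS(\bfc,\bfc')\ge s+1$.
\end{lemma}

\begin{proof}
Two witnesses embedded in the same word of length $m$ share at least $2k-m=s+1$ positions. Conversely, take a common subsequence of length $\max\{s+1,0\}$, and extend it to a subsequence of length $k$ of $\bfc$ and to one of $\bfc'$. The two extensions have a common supersequence of length at most $2k-(s+1)=m$, which can be padded to length $m$.
\end{proof}

Thus a nontrivial $(a,b)$-perfect code has $s\ge0$, and \emph{two of its codewords that have a common subsequence of length $s+1$ are equal}. This fact will be used without further reference.

Fix symbols $\sigma_1,\ldots,\sigma_r$. For $\bfv\in\N^r$ let $W(\bfv)=\sigma_1^{v_1}\cdots\sigma_r^{v_r}$ and $|\bfv|=\sum_i v_i$. Inequalities and maxima of vectors are taken coordinatewise, and $\bfe_i$ is the $i$-th unit vector. Suppose that an $(a,b)$-perfect code is given, that $|\bfv|=m$, and that $\bfc$ is the codeword covering $W(\bfv)$. Then $W(\bfv-\bfd)\preceq\bfc$ for some $\bfd\in\N^r$ with $\bfd\le\bfv$ and $|\bfd|=b$. Any such $\bfd$ is called a \emph{deletion vector} of $\bfv$.

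\begin{lemma}
\label{lem:exchange}
Let $\cC$ be $(a,b)$-perfect, and let $\bfu\in\N^r$ satisfy $|\bfu|=m-1$. Suppose that $W(\bfu+\bfe_i)$ and $W(\bfu+\bfe_j)$ are covered by different codewords, and let $\bfd$ and $\bfd'$ be deletion vectors of $\bfu+\bfe_i$ and $\bfu+\bfe_j$. Then $\delta_i=\delta'_j=0$, and the supports of $\bfd$ and $\bfd'$ are disjoint.
\end{lemma}

\begin{proof}
If $\delta_i>0$, then the witness $W(\bfu+\bfe_i-\bfd)$ is a subsequence of $W(\bfu)$, and the first codeword covers both words. Hence $\delta_i=0$, and likewise $\delta_j'=0$. Both codewords now contain $W(\bfu-\max\{\bfd,\bfd'\})$. If the supports met, this word would have length at least $m-1-(2b-1)=s+1$.
\end{proof}

For $r=2$ the lemma determines the two deletion vectors.

\begin{corollary}
\label{cor:two}
Let $\cC$ be $(a,b)$-perfect and let $i+j=m-1$. If $0^{i+1}1^j$ is covered by the codeword $\bfc'$ and $0^i1^{j+1}$ by a different codeword $\bfc$, then $i,j\ge b$ and
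$$0^{i+1}1^{j-b}\preceq\bfc',\qquad 0^{i-b}1^{j+1}\preceq\bfc .$$
\end{corollary}

Reversing all the codewords, or permuting the alphabet, preserves perfectness. We use these symmetries freely.

\section{Perfect Codes with Two Codewords}
\label{sec:construction}

In this section we construct the codes that appear in the classification.

\begin{definition}
The \emph{end pairs} $(P,Q)$ are the pair $(\varnothing,\varnothing)$, of \emph{order} $0$, the pair $(1,0)$, of order $1$, and the pairs $(101,00)$ and $(11,010)$, of order $2$. Given end pairs $(P,Q)$ and $(P',Q')$ of orders $\beta$ and $\alpha$, an \emph{extended repetition code of order $\alpha+\beta$} is a binary code
$$\Big\{\,P\,0\cdots0\,\rev{P'},\ \ Q\,1\cdots1\,\rev{Q'}\,\Big\},$$
in which the two \emph{middle blocks} are nonempty and both words have the same length.
\end{definition}

The order of an end pair is both the number of ones in $P$ and the number of zeros in $Q$. The class of extended repetition codes is closed under reversal and under complementation.

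\begin{theorem}
\label{thm:construction}
If $b\ge1$ and $s\le a$, then every extended repetition code of order $s$ and length $a+b+1+s$ is $(a,b)$-perfect.
\end{theorem}

\begin{proof}
Let $A=P0\cdots0\rev{P'}$ and $B=Q1\cdots1\rev{Q'}$. We first show that $\LCS(A,B)\le s$. Let $\bfw$ be a common subsequence. No symbol of one middle block is matched to a symbol of the other. Hence every matched pair uses a position of $P$ or $Q$, or a position of $\rev{P'}$ or $\rev{Q'}$. The pairs of the first kind spell a prefix of $\bfw$ that is a subsequence of $P$ or of $Q$. Suppose that $|\bfw|>\alpha+\beta$. After reversal we may assume that there are more than $\beta$ pairs of the first kind. After complementation we may then assume that $(P,Q)=(101,00)$ and that $\bfw$ begins with $101$. The word $B=001\cdots1\rev{Q'}$ contains $101$ only if $Q'=010$, and then at most one symbol can follow $101$. So $|\bfw|\le4=\alpha+\beta$, a contradiction. By Lemma~\ref{lem:packing}, no word is covered twice.

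To show that every word is covered we use the following table. The rows for the pair $(11,010)$ are obtained from those for $(101,00)$ by complementing all words and exchanging the last two columns.
$$
\begin{array}{c|c|c|c}
(P,Q)&\bfx&\bfx_0&\bfx_1\\ \hline
(\varnothing,\varnothing)&\varnothing&\varnothing\cdot\varnothing&\varnothing\cdot\varnothing\\ \hline
(1,0)&0&\varnothing\cdot0&0\cdot\varnothing\\
     &1&1\cdot\varnothing&\varnothing\cdot1\\ \hline
(101,00)&00&0\cdot0&00\cdot\varnothing\\
     &01&01\cdot\varnothing&0\cdot1\\
     &11&11\cdot\varnothing&\varnothing\cdot11\\
     &100&1\cdot00&00\cdot\varnothing\\
     &101&101\cdot\varnothing&\varnothing\cdot11
\end{array}
$$
In each row $\bfx_0$ and $\bfx_1$ are subsequences of $\bfx$, and $|\bfx_0|+|\bfx_1|-|\bfx|$ is the order of the pair. The dot splits $\bfx_0$ into a \emph{head} and a block of zeros. The head is a subsequence of $P$, and its length is at least the number of zeros in $P$. The same holds for $\bfx_1$ and $Q$, with ones in place of zeros.

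Let $\bfy\in\Z_2^m$. Since $m\ge s+3$, we can write $\bfy=\bfx\,\bfz\,\rev{\bfx'}$, where $\bfx$ is listed for $(P,Q)$ and $\bfx'$ is listed for $(P',Q')$. If $\bfz$ has $z_0$ zeros and $z_1$ ones, then
$$\bfx_0\,0^{z_0}\,\rev{\bfx_0'}\qquad\text{and}\qquad \bfx_1\,1^{z_1}\,\rev{\bfx_1'}$$
are subsequences of $\bfy$ whose lengths add up to $m+s=2k-1$. One of them, say the first, has length at least $k$. It has the form $H0^e\rev{H'}$, where $H$ and $H'$ are the two heads. If $e'$ is the length of the middle block of $A$, then $A$ contains $H0^{e'}\rev{H'}$. The length of this word is at least the number of zeros in $A$, which is $a+b+1\ge k$. The shorter of $H0^e\rev{H'}$ and $H0^{e'}\rev{H'}$ is common to $A$ and $\bfy$, and so $A$ covers $\bfy$.
\end{proof}

\begin{example}
The code $\{1000,0111\}$ is $1$-perfect, with two balls of size $8$. The code $\{1010000,0011111\}$ is $2$-perfect, with balls of sizes $70$ and $58$.
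\end{example}

\section{The Classification of Perfect Codes}
\label{sec:classification}

Throughout this section $0\le a\le b$, $b\ge1$, and $\cC\subseteq\Z_q^n$ is a nontrivial $(a,b)$-perfect code. For $\sigma\in\Z_q$ let $\bfc_\sigma$ be the codeword that covers $\sigma^m$. It has at least $k$ copies of $\sigma$ and at most $a$ other symbols. Since $a\le b<k$, the codewords $\bfc_\sigma$ are distinct. Every codeword other than $\bfc_\sigma$ has at most $s$ copies of $\sigma$. We first show that the words $\bfc_\sigma$ are the only codewords, and then determine them.

\subsection{The Number of Codewords}

Consider the triangular grid whose vertices are the vectors $\bfv\in\N^3$ with $|\bfv|=m$. Its \emph{small triangles} have the form $\{\bfu-\bfe_1,\bfu-\bfe_2,\bfu-\bfe_3\}$ with $|\bfu|=m+1$, or $\{\bfu+\bfe_1,\bfu+\bfe_2,\bfu+\bfe_3\}$ with $|\bfu|=m-1$. We color the vertex $\bfv$ by the codeword that covers
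$$W(\bfv)=1^{v_1}0^{v_2}1^{v_3}.$$

\begin{lemma}
\label{lem:rainbow}
No small triangle has three different colors one of which is $\bfc_0$.
\end{lemma}

\begin{proof}
Suppose that such a triangle exists, and let $\bfc^{(i)}$ be the color of its vertex $\bfu\pm\bfe_i$.

\smallskip\noindent
\textbf{Case 1 -} The vertices are $\bfu-\bfe_i$. Let $\bfd$ be a deletion vector of $\bfu-\bfe_i$. For each $j\ne i$, Lemma~\ref{lem:exchange} applied to $\bfu-\bfe_i-\bfe_j$ gives $\delta_j=0$. Hence $\bfd=b\bfe_i$, so $u_i\ge b+1$ and $W(\bfu-(b+1)\bfe_i)\preceq\bfc^{(i)}$. Each of the three colors therefore has at least $\min\{u_1,u_3\}\ge b+1$ ones. This is impossible for $\bfc_0$.

\smallskip\noindent
\textbf{Case 2 -} The vertices are $\bfu+\bfe_i$. Let $\bfd^{(i)}$ be a deletion vector of $\bfu+\bfe_i$. By Lemma~\ref{lem:exchange}, these three nonzero vectors have disjoint supports, and $\delta^{(i)}_i=0$. After reversal we may assume that
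$$\bfd^{(1)}=b\bfe_2,\qquad \bfd^{(2)}=b\bfe_3,\qquad \bfd^{(3)}=b\bfe_1 .$$
In particular $u_1,u_2,u_3\ge b$. The codewords $\bfc^{(1)}$ and $\bfc^{(3)}$ have at least $b+1$ ones, so $\bfc^{(2)}=\bfc_0$. This codeword has at least $u_1+u_3-b$ ones and at most $a$, which forces $a=b=u_1=u_3$ and $u_2=s$. With $g=s-b\ge0$ we obtain
$$1^b0^{s+1}\preceq\bfc_0,\qquad 1^{b+1}0^g1^b\preceq\bfc^{(1)},\qquad 0^s1^{b+1}\preceq\bfc^{(3)} .$$
The last two codewords share $1^{b+1}$. Hence $b+1\le s$, that is, $g\ge1$.

For $\tau\ne0$ and $0\le p\le s$, let $\bfc$ be the codeword covering $1^{b+1}0^p\tau^b0^{s-p}$. This word has $s$ zeros, $\bfc_0$ has $b$ nonzero symbols, and $s+b<k$. Thus $\bfc\ne\bfc_0$. Suppose that a witness omits $f$ symbols of the initial block $1^{b+1}$ and $f'$ zeros, where $f+f'\le b$. Then $\bfc$ and $\bfc_0$ share $1^{\min\{b,\,b+1-f\}}0^{s-f'}$, and so $\min\{b,b+1-f\}\le f'$. This gives $f=0$ and $f'=b$. Consequently $\bfc$ contains $1^{b+1}0^g$, which has length $s+1$, and so $\bfc=\bfc^{(1)}$. We have shown that
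\begin{equation}
\label{eq:clump}
1^{b+1}0^{p'}\tau^b0^{g-p'}\preceq\bfc^{(1)}\quad\text{for some $p'$ with $0\le p'\le g$ and $p-b\le p'\le p$.}
\end{equation}

The word $\bfc^{(1)}$ has exactly $g$ zeros after its $b$-th one, since otherwise it would share $1^b0^{g+1}$ with $\bfc_0$. All the subsequences in~\eqref{eq:clump} therefore use the same $g$ zeros. Taking $\tau=1$, first with $p=0$ and then with $p=s$, we find $2b+1$ ones before these zeros and $b$ ones after them. As $n=3b+1+g$, it follows that
$$\bfc^{(1)}=1^{2b+1}0^g1^b .$$
Now~\eqref{eq:clump} cannot hold with $\tau=2$, so $q=2$. Moreover $g\le b+1$, since otherwise $p=b+1$ would give $0<p'<g$. Hence $\bfc^{(1)}$ has $3b+1\ge s+1$ ones, and so $\bfc^{(1)}=\bfc_1$. This in turn gives $g\le a=b$, that is, $s\le2b$. Finally, $\bfc^{(3)}$ is a binary codeword different from $\bfc_0$ and $\bfc_1$, so $n\le2s$. This contradicts $n=s+1+2b\ge2s+1$.
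\end{proof}

The next proof begins with the parity argument of Sperner's lemma~\cite{S28}.

\begin{lemma}
\label{lem:shape}
There are integers $\alpha,\beta\ge0$ with $\alpha+\beta=s$ such that
$$1^\beta0^{s+1}1^\alpha\preceq\bfc_0\qquad\text{and}\qquad 0^\beta1^{s+1}0^\alpha\preceq\bfc_1 .$$
\end{lemma}

\begin{proof}
The side $v_1=0$ of the grid leads from a vertex colored $\bfc_0$ to a vertex colored $\bfc_1$. So an odd number of its edges have exactly one end colored $\bfc_0$. Hence, for some codeword $\bfc\ne\bfc_0$, an odd number of its edges have the two colors $\bfc_0$ and $\bfc$. By Lemma~\ref{lem:rainbow}, every small triangle has an even number of edges with these two colors. Summing over the small triangles shows that the same is true of the boundary of the grid. The side $v_2=0$ is colored entirely by $\bfc_1$. Therefore the side $v_3=0$ also has an edge with the colors $\bfc_0$ and $\bfc$.

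Apply Corollary~\ref{cor:two} to such an edge on the side $v_1=0$, and its reversal to one on the side $v_3=0$. We get integers $0\le\alpha,\beta\le s$ with
$$0^{k-\alpha}1^\alpha,\ \ 1^\beta0^{k-\beta}\preceq\bfc_0,\qquad\quad 0^{s-\alpha}1^{\alpha+b+1},\ \ 1^{\beta+b+1}0^{s-\beta}\preceq\bfc .$$
Embed these four words, each of length $k$. In each of the two codewords, the two embeddings share at least $2k-n=k-a\ge s+1$ positions. The shared positions spell a word that is both nondecreasing and nonincreasing, and hence constant. In $\bfc_0$ they cannot be ones, so $1^\beta0^{s+1}1^\alpha\preceq\bfc_0$. In $\bfc$ they cannot be zeros, so $0^{s-\alpha}1^{s+1}0^{s-\beta}\preceq\bfc$ and $\bfc=\bfc_1$. Since $\bfc_0$ has at most $s$ ones and $\bfc_1$ has at most $s$ zeros, we have $\alpha+\beta\le s$ and $2s-\alpha-\beta\le s$. Thus $\alpha+\beta=s$.
\end{proof}

\begin{corollary}
\label{cor:poles}
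For all $\sigma\ne\tau$, the codeword $\bfc_\sigma$ has exactly $s$ copies of $\tau$. Moreover, $(q-1)s\le a$, $\cC=\{\bfc_\sigma:\sigma\in\Z_q\}$, and every binary word of length $m$ is covered by $\bfc_0$ or by $\bfc_1$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:shape} by permuting the alphabet, and it implies that $(q-1)s\le a$. A codeword different from all the words $\bfc_\sigma$ would have length at most $qs\le s+a<n$. Finally, for $\sigma\notin\{0,1\}$ the word $\bfc_\sigma$ has only $2s\le s+b<k$ binary symbols.
\end{proof}

\subsection{The Ends of the Codewords}

Let $A$ and $B$ be obtained from $\bfc_0$ and $\bfc_1$ by deleting all symbols other than $0$ and $1$. Then $\LCS(A,B)\le s$, and every binary word of length $m$ is covered by $A$ or $B$. By Lemma~\ref{lem:shape} and Corollary~\ref{cor:poles}, we have $s\le b$ and
$$A=P\,0\cdots0\,\rev{P'},\qquad B=Q\,1\cdots1\,\rev{Q'},$$
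where the middle blocks are runs of length at least $s+1$. The words $P$ and $P'$ have $\beta$ and $\alpha$ ones, and the words $Q$ and $Q'$ have $\beta$ and $\alpha$ zeros.

For $1\le j\le\beta$, let $\pi_j$ be the number of zeros before the $j$-th one of $A$, and let $\kappa_j$ be the number of ones before the $j$-th zero of $B$. If $\kappa_j\ge j$, then $A$ and $B$ share $1^j0^{\beta-j+1}1^\alpha$, which has length $s+1$. By this and the symmetric argument,
\begin{equation}
\label{eq:dyck}
\kappa_j\le j-1\quad\text{and}\quad\pi_j\le j-1\qquad(1\le j\le\beta).
\end{equation}
In particular $Q$ has at most $\beta$ ones and, by reversal, $P'$ has at most $\alpha$ zeros. For $1\le i\le\beta-1$ put
$$g_i=\pi_{i+1}-\pi_i,\qquad h_i=\kappa_{i+1}-\kappa_i .$$

\begin{claim}
\label{cla:test}
Let $1\le u\le\beta-1$ and $1\le v\le\beta$. Then $g_i\ge v$ for some $1\le i\le u$, or $\kappa_j+\min\{v,\beta-j+1\}\ge u+1$ for some $1\le j\le\beta$.
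\end{claim}

\begin{proof}
The word $\bfy=1^u0^v1^{\beta+b-u}0^{\alpha+b+1-v}$ has length $m$. It has $\beta+b$ ones and $k-\beta$ zeros.

Suppose that $A$ covers $\bfy$, with witness $\bfw$. If $\bfw$ used a one of $\rev{P'}$, then the zeros it takes from the last run of $\bfy$ would be matched inside $\rev{P'}$, and we would have $|\bfw|\le s+v+\alpha\le2s<k$. So $\bfw$ uses ones of $P$ only. To reach length $k$ it must use all $\beta$ of them, and all the zeros of $\bfy$. Thus $\bfw$ begins with $1^i0^v1$ for some $i\le u$. Since $\pi_1=0$ we have $i\ge1$, and then $g_i\ge v$.

Suppose that $B$ covers $\bfy$, with witness $\bfw$. Since $(\beta+b)+\alpha<k$, the witness uses a zero of $Q$. Let the first zero that it uses be the $j$-th zero of $B$. If a zero of $Q$ were matched to the last run of $\bfy$, then all the ones of $\bfw$ would lie in $Q$, and we would have $|\bfw|\le\beta+s<k$. Hence the zeros used in $Q$ are matched to the run $0^v$, and there are at most $\min\{v,\beta-j+1\}$ of them. At most $\kappa_j$ symbols of the run $1^u$ are used. Therefore
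$$k\le\kappa_j+\min\{v,\beta-j+1\}+(\beta+b-u)+\alpha,$$
which is the second alternative.
\end{proof}

\begin{lemma}
\label{lem:ends}
Both $(P,Q)$ and $(P',Q')$ are end pairs.
\end{lemma}

\begin{proof}
By reversal it suffices to treat $(P,Q)$. If $\beta=0$, both words are empty. Otherwise $P$ ends with a one and $Q$ ends with a zero, and for $\beta=1$ we get $(P,Q)=(1,0)$ from~\eqref{eq:dyck}. Let $\beta\ge2$, and put $g=\max_ig_i$ and $h=\max_ih_i$. By~\eqref{eq:dyck}, both are at most $\beta-1$.

Suppose that $g\ge1$. Claim~\ref{cla:test} with $u=\beta-1$ and $v=g+1$ gives an index $j$ with $\kappa_j+\min\{g+1,\beta-j+1\}\ge\beta$. By~\eqref{eq:dyck}, this means that $\kappa_j=j-1$ and $j\ge\beta-g$. Choose $i$ with $g_i=g$. The word $A$ contains $1^i01^{s-i}$, so $B$ does not, and hence $\kappa_\beta\le i-1$. In particular $j-1<i$, and the word
$$1^{j-1}\,0^{\min\{g,\,\beta-j+1\}}\,1^{s-i}$$
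is common to $A$ and $B$. Its length is at most $s$, so $\min\{j-1+g,\beta\}\le i\le\beta-1$. Together with $j\ge\beta-g$ this forces $i=\beta-1$ and $j=\beta-g$. We have proved the first of the following implications, and the second is obtained from it by exchanging $0$ and $1$:
\begin{align}
g\ge1\ &\Longrightarrow\ g_{\beta-1}=g,\quad \kappa_{\beta-g}=\beta-1-g,\quad \kappa_\beta\le\beta-2,\label{eq:g}\\
h\ge1\ &\Longrightarrow\ h_{\beta-1}=h,\quad \pi_{\beta-h}=\beta-1-h,\quad \pi_\beta\le\beta-2.\label{eq:h}
\end{align}

If both $g$ and $h$ were positive, we would have $\kappa_\beta=\kappa_{\beta-1}+h\ge\beta-1-g+h$, and similarly $\pi_\beta\ge\beta-1-h+g$. The sum of these two inequalities contradicts~\eqref{eq:g} and~\eqref{eq:h}. After exchanging $0$ and $1$ we may therefore assume that $h=0$, so that every $\kappa_j$ is zero. Claim~\ref{cla:test} with $u=v=1$ gives $g_1\ge1$. Then~\eqref{eq:g} gives $g_{\beta-1}=g=\beta-1$. Since $g_1+\cdots+g_{\beta-1}=\pi_\beta\le\beta-1$, we conclude that $\beta=2$ and $(P,Q)=(101,00)$.
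\end{proof}

\begin{theorem}
\label{thm:main}
Let $q\ge2$, $b\ge1$, and $0\le a\le\min\{b,n\}$. A code $\cC\subseteq\Z_q^n$ with at least two codewords is $(a,b)$-perfect if and only if $q=2$, $n=a+b+1+s$ with $0\le s\le\min\{a,4\}$, and $\cC$ is an extended repetition code of order $s$.
\end{theorem}

\begin{proof}
These codes are perfect by Theorem~\ref{thm:construction}. Conversely, let $\cC$ be $(a,b)$-perfect. By Corollary~\ref{cor:poles} and Lemma~\ref{lem:ends}, it only remains to exclude $q\ge3$.

If $q\ge3$ and $s=0$, then all the codewords are constant, and the word $0^b1^b2$ is not covered. If $q\ge3$ and $s\ge1$, then $\bfc_2$ has $s$ ones and at least one zero. It therefore contains a word $1^p01^{s-p}$, of length $s+1$. We show that this word is also contained in $A$ or in $B$, which is a contradiction. By reversal we may assume that $p\le\beta$. If $p=\beta$, it is contained in $A$. If $p=0<\beta$, it is contained in $B$. In the remaining case $p=1$ and $\beta=2$, and it is contained in $A$ if $P=101$ and in $B$ if $Q=010$.
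\end{proof}

\begin{corollary}
\label{cor:FLL}
Let $t\ge1$. A nontrivial $t$-perfect code exists in $\Z_q^n$ under the FLL metric if and only if
$$q=2\qquad\text{and}\qquad 2t+1\le n\le\min\{2t+5,\ 3t+1\}.$$
In this range, the number of such codes is $1,2,5,4,4$ for $n=2t+1,\ldots,2t+5$, respectively. Their total number is $3$, $8$, and $12$ for $t=1$, $2$, and $3$, and it is $16$ for every $t\ge4$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $a=b=t$. The middle block of $\bfc_0$ is its only run of two or more zeros, so the code determines its two end pairs. The number of codes of order $s$ is thus the coefficient of $x^s$ in $(1+x+2x^2)^2=1+2x+5x^2+4x^3+4x^4$.
\end{proof}

\section{Perfect Codes with More Deletions than Insertions}
\label{sec:finite}

The assumption $a\le b$ cannot be removed from Theorem~\ref{thm:main}. The following example is modeled on the three-word perfect codes in the discrete simplex of Kova\v{c}evi\'c and Vukobratovi\'c~\cite{KV15}.

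\begin{example}
\label{ex:ternary}
The ternary code $\{00100,\,11211,\,22022\}$ is $(2,1)$-perfect. Indeed, $s=1$, and no two of its codewords have a common subsequence of length two. Also, for every word of length four there is a symbol $\sigma$ such that the word has three copies of $\sigma$, or two copies of $\sigma$ and a copy of $\sigma+1$ modulo $3$. These three symbols, in whatever order they occur, form a witness.
\end{example}

One insertion is nevertheless enough to exclude long perfect codes and large alphabets.

\begin{theorem}
\label{thm:finite}
Let $a\ge0$ and $b\ge1$. If $\Z_q^n$ contains a nontrivial $(a,b)$-perfect code, then
$$(q-1)(n-a)\le\frac{4(a+2b)^2}{b}.$$
In particular, for given $a$ and $b\ge1$ there are only finitely many nontrivial $(a,b)$-perfect codes, over all alphabets $\Z_q$ and all lengths.
\end{theorem}

\begin{proof}
Since $k=n-a\ge b+1$, the inequality bounds both $q$ and $n$. If a single codeword covers all the constant words, then $n\ge qk$. Hence $(q-1)k\le a$, and the inequality holds. Otherwise we may assume that $0^m$ and $1^m$ are covered by different codewords. By Corollary~\ref{cor:two} there are codewords $\bfc\ne\bfc'$ and integers $i,j\ge b$ with $i+j=s+2b$ such that
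$$0^{i-b}1^{j+1}\preceq\bfc,\qquad 0^{i+1}1^{j-b}\preceq\bfc' .$$
Let $g=\lfloor(b-1)/2\rfloor$ and $h=2g+1\le b$. The word $\bfz=0^{i-g}1^{j-g}$ has length $m-h\ge k$. A \emph{test} consists of a position $x$ of $\bfz$ and a symbol $\tau\ne z_x$. It defines a word of length $m$, obtained by inserting $\tau^h$ just before position $x$ if $z_x=0$, and just after position $x$ if $z_x=1$. There are at least $(q-1)k$ tests.

Fix a test, and take a witness for its word. The witness consists of a subsequence $0^u1^v$ of $\bfz$ and of $f$ inserted symbols, so $u+v\ge k-h\ge s+1$. It omits at most $b/2$ symbols from one of the two runs of $\bfz$. Suppose that this is the run of ones. Then $v>j-b$, because $g<b/2$. The covering codeword shares with $\bfc$ the word $0^{\min\{u,\,i-b\}}1^v$, of length at least $s+1$, and so it equals $\bfc$. Now $\bfc$ and $\bfc'$ share $0^u1^{j-b}$, whence $u\le i-b$ and
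$$f=k-u-v\ge k-(i-b)-(j-g)=g+1 .$$
The other case is symmetric and leads to $\bfc'$. Thus in every test at least $g+1\ge b/2$ inserted symbols are matched to positions of $\bfc$ or of $\bfc'$.

We count these matches in a second way. In each of $\bfc$ and $\bfc'$, mark the first $\max\{0,i-g-b\}$ zeros and the last $\max\{0,j-g-b\}$ ones. At most $n-s+2g=a+b+h$ positions of each word remain unmarked. An inserted zero comes after all the zeros of $\bfz$, of which at least $i-g-b$ are matched, and so it is not matched to a marked zero. Likewise an inserted one is not matched to a marked one. Hence inserted symbols are matched to unmarked positions only.

Next, position $p$ of a covered word can only be matched to a position between $p-b$ and $p+a$. A given position of $\bfc$ or $\bfc'$ determines $\tau$, and different values of $x$ give different places of insertion. So this position is matched to an inserted symbol in at most $a+b+h$ tests. Altogether,
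$$(q-1)k\cdot\frac b2\le2(a+b+h)^2\le2(a+2b)^2,$$
as required.
\end{proof}

\section{The Minimum Covering Radius}
\label{sec:covering}

The \emph{covering radius} of a nonempty code $\cC\subseteq\Z_q^n$ is
$$R(\cC)=\max_{\bfy\in\Z_q^n}\ \min_{\bfc\in\cC}\ d_\ell(\bfc,\bfy).$$
By Corollary~\ref{cor:FLL}, a nontrivial code of minimum distance $2t+1\ge3$ and length greater than $2t+5$ has covering radius at least $t+1$. In this section we show that for longer codes $t+1$ can be replaced by almost $2t$, and eventually by $2t$ itself.

Let $\cC\subseteq\Z_q^n$ be any nonempty code of minimum FLL distance at least $d$, where $1\le d\le n$, and redefine $s=n-d$. As before, two codewords with a common subsequence of length $s+1$ are equal. The following bound does not depend on $n$ or $q$.

\begin{lemma}
\label{lem:few}
Let $1\le h\le e$, and let $\bfy$ be a word of length $s+e$ with $r$ runs. Then at most $(e/h)^{r-1}$ codewords $\bfc$ satisfy $\LCS(\bfc,\bfy)\ge s+h$.
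\end{lemma}

\begin{proof}
Write $\bfy=W(\bfv)$, where $\bfv\in\N^r$ lists the lengths of the runs. For each such codeword choose $\bfd\le\bfv$ with $|\bfd|=e-h$ and $W(\bfv-\bfd)\preceq\bfc$. Assign to $\bfc$ all the vectors $\bfu\in\N^r$ with $\bfu\ge\bfd$ and $|\bfu|=e-1$. Suppose that one vector is assigned to two codewords, with chosen vectors $\bfd$ and $\bfd'$. Then $W(\bfv-\max\{\bfd,\bfd'\})$ is a common subsequence of length at least $s+1$, and the two codewords are equal. Hence the number of these codewords is at most
$$\binom{e+r-2}{r-1}\Big/\binom{h+r-2}{r-1}=\prod_{i=0}^{r-2}\frac{e+i}{h+i}\le\Big(\frac eh\Big)^{r-1},$$
as claimed.
\end{proof}

\begin{theorem}
\label{thm:covering}
Let $q\ge2$ and $d,L\ge1$ be integers, and let $n\ge5dL^{2L}$. Every nonempty code $\cC\subseteq\Z_q^n$ of minimum FLL distance at least $d$ satisfies
$$R(\cC)\ge d-1-3\left\lfloor\frac{d-1}{L}\right\rfloor .$$
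\end{theorem}

\begin{proof}
The statement for $L>d$ follows from the one for $L=d$, so assume that $L\le d$. Let $h=\lceil d/L\rceil=\lfloor(d-1)/L\rfloor+1$, and write $d=h_1+\cdots+h_L$ with $1\le h_j\le h$. Starting from $\bfy_0=0^s$, we obtain $\bfy_j$ by inserting the block $1^{h_j}$ at a suitable place in $\bfy_{j-1}$. Let $M_j=\max_{\bfc\in\cC}\LCS(\bfc,\bfy_j)$. We show by induction that the places can be chosen so that
\begin{equation}
\label{eq:induction}
M_j<s+2h-1+\frac{jh}{L}\qquad(0\le j\le L).
\end{equation}
This holds for $j=0$, since $M_0\le s$.

Let $j\ge1$ and $\bfy=\bfy_{j-1}$. This word has $e<d$ ones, length $s+e$, and at most $2L-1$ runs. For $0\le x\le|\bfy|$, let $\bfy^x$ be the result of inserting $1^{h_j}$ after the first $x$ symbols of $\bfy$. Call a codeword $\bfc$ \emph{close} if $\LCS(\bfc,\bfy)\ge s+h$. A codeword that is not close satisfies $\LCS(\bfc,\bfy^x)\le s+2h-1$ for every $x$. So only the close codewords have to be considered. There are none if $e<h$, and by Lemma~\ref{lem:few} there are at most $L^{2L-2}$ otherwise.

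Let $\bfc$ be close. A longest common subsequence of $\bfc$ and $\bfy$ has at most $e$ ones, and it leaves at most $d-h$ symbols of $\bfc$ unmatched. Hence $\bfc$ has fewer than $2d$ ones. A longest common subsequence of $\bfc$ and $\bfy^x$ leaves at most $d-h$ symbols unmatched in each of the two words, so matched positions differ by at most $d-h$. The inserted ones can therefore be matched only to positions of $\bfc$ between $x-d+1$ and $x+d$. If $N(\bfc,x)$ is the number of ones of $\bfc$ in these positions, then
$$\LCS(\bfc,\bfy^x)\le\LCS(\bfc,\bfy)+N(\bfc,x).$$
Each one of $\bfc$ is counted for at most $2d$ values of $x$, and thus
$$\sum_x\ \sum_{\bfc\text{ close}}N(\bfc,x)<4d^2L^{2L-2}.$$
The number of values of $x$ is greater than $s\ge4dL^{2L}$. For one of them the inner sum is less than $d/L^2\le h/L$. Taking $\bfy_j=\bfy^x$ for this $x$ proves~\eqref{eq:induction}.

The word $\bfy_L$ has length $n$. Since $M_L$ is an integer, \eqref{eq:induction} gives $M_L\le s+3h-2$. The distance from $\bfy_L$ to every codeword is therefore at least $d-3h+2=d-1-3\lfloor(d-1)/L\rfloor$.
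\end{proof}

Let $R_q(n,d)$ be the least covering radius of a code in $\Z_q^n$ of minimum FLL distance at least $d$. If no word can be added to such a code, then every word is within distance $d-1$ of a codeword. Hence $R_q(n,d)\le d-1$.

\begin{corollary}
\label{cor:covering}
The following statements hold for every $q\ge2$.
\begin{enumerate}
\item If $n\ge5d^{2d+1}$, then $R_q(n,d)=d-1$.
\item For every $\epsilon>0$ there is a constant $K$, depending only on $\epsilon$, such that $R_q(n,d)\ge(1-\epsilon)(d-1)$ whenever $n\ge Kd$.
\item There is an absolute constant $K$ such that $R_q(n,2t+1)>t+1$ whenever $t\ge2$ and $n\ge Kt$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:covering} with $L=d$, $L=\lceil3/\epsilon\rceil$, and $L=9$, respectively. In the last case the bound is $2t$ for $t\le4$, and at least $4t/3$ for $t\ge5$.
\end{proof}

The third statement says that there are no long quasi-perfect codes for two or more errors. The Hamming metric behaves differently, since the binary primitive double-error-correcting BCH codes are quasi-perfect~\cite{GPZ60}.

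\section{Conclusion}

We have listed the nontrivial perfect codes of the FLL metric for all alphabets, lengths, and positive radii, and more generally the nontrivial $(a,b)$-perfect codes with $a\le b$ and $b\ge1$. Each of them belongs to one of sixteen families of binary codes with two codewords. For $a>b\ge1$ we proved that the number of nontrivial perfect codes is finite. The condition $b\ge1$ is necessary for this, as the Varshamov--Tenengolts codes show. We also determined the least covering radius of a code of minimum distance $d$, exactly for $n\ge5d^{2d+1}$ and asymptotically for $d=o(n)$.

Two questions remain. The first is to classify the $(a,b)$-perfect codes with $a>b\ge1$, where Example~\ref{ex:ternary} shows that new codes occur. Theorem~\ref{thm:finite} bounds their length linearly in $a$ when $a/b$ is bounded, but only quadratically when $b=1$. The second is whether $R_q(n,d)=d-1$ holds already for lengths that are polynomial in $d$.

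\begin{thebibliography}{99}

\bibitem{AAK01}
R. Ahlswede, H. K. Aydinian, and L. H. Khachatrian, ``On perfect codes and related concepts,'' \emph{Des. Codes Cryptogr.}, vol.~22, pp.~221--237, 2001.

\bibitem{BEY23}
D. Bar-Lev, T. Etzion, and E. Yaakobi, ``On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~4, pp.~2324--2340, 2023. arXiv:2206.07995.

\bibitem{B95}
P. A. H. Bours, ``On the construction of perfect deletion-correcting codes using design theory,'' \emph{Des. Codes Cryptogr.}, vol.~6, pp.~5--20, 1995.

\bibitem{CGL10}
Y. M. Chee, G. Ge, and A. C. H. Ling, ``Spectrum of sizes for perfect deletion-correcting codes,'' arXiv:1008.1343.

\bibitem{CK14}
D. Cullina and N. Kiyavash, ``An improvement to Levenshtein's upper bound on the cardinality of deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3862--3870, 2014.

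\bibitem{GPZ60}
D. Gorenstein, W. W. Peterson, and N. Zierler, ``Two-error correcting Bose--Chaudhuri codes are quasi-perfect,'' \emph{Inform. Control}, vol.~3, pp.~291--294, 1960.

\bibitem{KV15}
M. Kova\v{c}evi\'c and D. Vukobratovi\'c, ``Perfect codes in the discrete simplex,'' \emph{Des. Codes Cryptogr.}, vol.~75, pp.~81--95, 2015.

\bibitem{LRSY21}
A. Lenz, C. Rashtchian, P. H. Siegel, and E. Yaakobi, ``Covering codes using insertions or deletions,'' arXiv:1911.09944.

\bibitem{L66}
V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Dokl.}, vol.~10, no.~8, pp.~707--710, 1966.

\bibitem{L92}
V. I. Levenshtein, ``On perfect codes in deletion and insertion metric,'' \emph{Discrete Math. Appl.}, vol.~2, no.~3, pp.~241--258, 1992.

\bibitem{R83}
C. Roos, ``A note on the existence of perfect constant weight codes,'' \emph{Discrete Math.}, vol.~47, pp.~121--123, 1983.

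\bibitem{SaDo13}
F. Sala and L. Dolecek, ``Counting sequences obtained from the synchronization channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

\bibitem{S28}
E. Sperner, ``Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~6, pp.~265--272, 1928.

\bibitem{T73}
A. Tiet\"av\"ainen, ``On the nonexistence of perfect codes over finite fields,'' \emph{SIAM J. Appl. Math.}, vol.~24, pp.~88--96, 1973.

\bibitem{WW22}
G. Wang and Q. Wang, ``On the size distribution of the fixed-length Levenshtein balls with radius one,'' arXiv:2204.02201.

\bibitem{YGS26}
W. Yu, G. Ge, and M. Schwartz, ``An exact diameter theorem for the insertion--deletion metric,'' arXiv:2612.45649.

\end{thebibliography}

\end{document}
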